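# Optimal Relaxations and Approximation Thresholds for the Maximum-Reliability Stochastic Network Interdiction Problem with Boundedly Many Sensors per Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the maximum-reliability stochastic network interdiction problem (SNIP) can be approximated when origin–destination paths contain boundedly many interdictable arcs. Fix finitely many sensor types, the finitely many combinations of types allowed on a path, and a factor $\rho\ge1$ by which the budget may be exceeded. One number governs the resulting class of instances: the worst-case gap of a strengthened path-based linear programming (LP) relaxation. Threshold rounding attains this ratio in polynomial time. Among LP formulations that do not depend on the costs, budget or scenario probabilities, any smaller ratio requires $2^{m^{\Omega(1)}}$ inequalities on some networks with $m$ arcs. Under the Small Set Expansion Hypothesis, any smaller ratio is NP-hard to attain.

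We compute the threshold when each sensor multiplies the evasion probability by $\gamma>0$. With no excess budget, it is $\gamma^{-k}$ for $k$ interdictable arcs per path, and $\gamma^{-k/2}$ for an even number $k$ of layers. In both cases the path-based relaxation of Towle and Luedtke already attains it.

**Keywords.** Network interdiction; stochastic programming; extended formulations; hardness of approximation

## 1 Introduction

In network interdiction, a defender spends a limited budget to make a network less useful to an attacker, who observes the changes and responds optimally. In SNIP, introduced by Pan, Charlton and Morton [14], the defender buys sensors. An attacker with a random origin and destination then takes the path on which detection is least likely. The defender minimizes the probability that the attacker goes undetected.

Work on SNIP has largely been a search for strong relaxations. Morton, Pan and Saeger [13] and Pan and Morton [15] develop a deterministic equivalent formulation (DEF) and strengthen it with step inequalities. Towle and Luedtke [18] convexify the reliability of each path separately, and prove that the resulting relaxation is at least as strong as that of the DEF. In their experiments, both approaches leave initial gaps that can exceed 30%. This raises two questions. How strong is the path-based relaxation? Can any tractable method do better?

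We answer the worst-case form of both questions when paths contain boundedly many interdictable arcs, drawn from finitely many types. We first strengthen the path-based relaxation by exchanging a maximum and an expectation. Theorem 1 shows that a simple rounding algorithm attains the gap of this relaxation on each such class of instances. It also shows that the gap cannot be improved, in two senses. The first is unconditional and covers small LP formulations that depend only on the network, its evasion probabilities and its origin–destination pairs. The second covers all polynomial-time algorithms and assumes the Small Set Expansion Hypothesis (SSEH) [17].

Theorem 2 evaluates the gap for identical sensors. Let $\phi$ be the piecewise linear function on $[0,\infty)$ with $\phi(j)=\gamma^j$ at the integers, where $0^0=1$. If the budget may be multiplied by $\rho$, the threshold is

$$
\frac1{\phi(k/\rho)}\ \text{ for $k$ interdictable arcs per path},\qquad
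\frac1{\phi(k/(2\rho))}\ \text{ for $k\ge2$ layers}.
$$

The relaxation of [18] attains both values. For example, take $\gamma=1/2$, $\rho=1$ and an even number $k$ of layers. The threshold is then $2^{k/2}$, while the DEF can have gap at least $2^{k-2}$. To our knowledge, no tight approximation thresholds were previously known for SNIP.

The closest earlier work concerns constraint satisfaction. Following Raghavendra [16], Kumar et al. [8] show under the Unique Games Conjecture that a natural LP is optimal for monotone covering problems. Those problems minimize cost and have no separate budget constraint. With a global cardinality constraint, Ghoshal and Lee [4] convert Lasserre gaps into SSEH-hardness, but lose a factor depending on the arity and the cardinality. Our conversion is specific to monotone objectives with a maximizing attacker. It loses nothing, and it is an elementary reduction from Manurangsi's biclique theorem [12].

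For perfect sensors, SNIP is related to hypergraph vertex cover. Our factor $k/2$ comes from the $k$-partite case of that problem. The rounding there is due to Lovász [10], the gap to Aharoni, Holzman and Krivelevich [1], and the Unique Games hardness to Guruswami, Sachdeva and Saket [5]. Bazzi et al. [2] prove LP size lower bounds for vertex cover. Lee [9] proves Unique Games hardness for shortest-path interdiction.

Section 2 states the problem and the results we cite. Section 3 presents the relaxation, the main theorem and the algorithm. Section 4 computes the thresholds, and Section 5 proves the lower bounds.

## 2 Problem statement and existing results

Let $(N,A)$ be a directed network with interdictable arcs $D\subseteq A$, which we also call *sensors*. Arc $a$ is crossed undetected with probability $r_a\in(0,1]$. Interdicting $a\in D$ costs $c_a$ and lowers this probability to $q_a=\gamma_ar_a$, where $\gamma_a\in[0,1)$. Scenario $\omega\in\Omega$ is an origin–destination pair. It has probability $p_\omega$ and a set $\mathcal P_\omega$ of simple paths.

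With $r_P=\prod_{a\in P}r_a$, define for $S\subseteq D$

$$
h_P(S)=r_P\prod_{a\in P\cap S}\gamma_a,\qquad
f(S)=\sum_{\omega\in\Omega}p_\omega\max_{P\in\mathcal P_\omega}h_P(S).
$$

The inner maximum is the *value* of the scenario. A scenario without paths has value $0$ and can be discarded. For a budget $b>0$, let

$$\mathrm{OPT}(b)=\min\{f(S):c(S)\le b\}.$$

A *$(\rho,\sigma)$-approximation* is a set $S$ with $c(S)\le\rho b$ and $f(S)\le\sigma\,\mathrm{OPT}(b)$. All data are nonnegative and rational, and $\rho\ge1$ is rational. The *density* of a subset of a finite set is its relative size.

### 2.1 Linear relaxations

For each destination $t$, the DEF has variables $\pi_i$, $i\in N$, with $\pi_t=1$. For each arc $a=(i,j)$ it imposes

$$
\pi_i\ge r_a\pi_j-(r_a-q_a)u_jx_a,\qquad \pi_i\ge q_a\pi_j. \tag{1}
$$

Here $x_a$ indicates interdiction, $u_j$ is the largest reliability of an uninterdicted $j$–$t$ path, and $q_a=r_a$ for $a\notin D$.

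Let $H_P$ be the epigraph of $h_P$ over $\{0,1\}^D$. The *path-based relaxation* [18] minimizes $\sum_\omega p_\omega\pi_\omega$ subject to $c\cdot x\le b$, $x\in[0,1]^D$, and $(x,\pi_\omega)\in\operatorname{conv}(H_P)$ for all $P\in\mathcal P_\omega$. Denote its value by $\mathrm{PATH}(b)$.

Since $h_P$ is nonincreasing, the convex hull constraints say that there are random sets $X_P\subseteq P\cap D$ with

$$
\Pr[a\in X_P]\le x_a,\qquad \pi_\omega\ge\max_{P\in\mathcal P_\omega}\mathbb E\,h_P(X_P). \tag{2}
$$

More generally, fix a network, its probabilities $r$ and $q$, and its origin–destination pairs.

**Definition 1.** A *formulation* is a linear system in $(x,\pi)\in\mathbb R^D\times\mathbb R^\Omega$ and any auxiliary variables. Its projection must contain $(x,\pi)$ whenever $x$ is the characteristic vector of a set $S$ and each $\pi_\omega$ is at least the value of $\omega$ under $S$. The formulation has *gap at most $(\rho,\sigma)$* if, for all $c\ge0$, all probability vectors $p$ and all $b>0$,

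$$
\mathrm{OPT}(\rho b)\le\sigma\min\{p\cdot\pi:(x,\pi)\text{ is in the projection},\ c\cdot x\le b\}.
$$

Both relaxations above are of this kind. A formulation need not be efficiently constructible, but it may not depend on $c$, $p$ or $b$.

### 2.2 Sensor patterns and path systems

**Definition 2.** A *pattern* $\mathcal M$ consists of finitely many types $i$, each with a ratio $\gamma_i\in[0,1)$, and a finite family of *allowed* multisets of types. The family is closed under taking sub-multisets, and $k\ge1$ denotes the size of its largest member. An instance has pattern $\mathcal M$ if each sensor $a$ is given a type $i(a)$ with $\gamma_a=\gamma_{i(a)}$, and the types on each simple origin–destination path form an allowed multiset.

Two examples are central.

- The pattern $\mathcal A_{k,\gamma}$ has one type, of ratio $\gamma$, and allows at most $k$ sensors per path.
- The layered pattern $\mathcal L_{k,\gamma}$ has $k$ types of ratio $\gamma$ and allows at most one sensor of each type per path. It models $k$ successive borders.

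A *path system* consists of typed sensors with costs, scenarios with probabilities, and a finite list $\mathcal P_\omega$ for each scenario. Each member of a list is an allowed set $P$ of sensors with a weight $r_P\in(0,1]$. Members of different lists are regarded as distinct. The quantities $h_P$, $f$, $\mathrm{OPT}$ and $\mathrm{PATH}$ are defined as before. Every network gives a path system, and from now on we identify a path with its set of sensors.

For a fixed pattern, a network needs only polynomially many paths. For each scenario and each $T\subseteq D$ with $|T|\le k$, keep one path maximizing $r_P$ among those whose sensors lie in $T$. This is a shortest-path computation. Every path $P$ is then dominated by a kept path $P'$ with $P'\subseteq P$ and $r_{P'}\ge r_P$. Dropping the other paths changes neither $f$ nor the relaxations (2) and (3) below, since we may take $X_P=X_{P'}$.

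### 2.3 Results used in the lower bounds

SSEH [17] states that for every $\eta>0$ there is $\delta>0$ for which the following is NP-hard. Given a regular graph, decide whether some vertex set of density $\delta$ has edge expansion at most $\eta$, or all such sets have expansion at least $1-\eta$. We use it only through the first of the following facts.

**Fact 1** (Manurangsi [12, Lemma 9]). Assume SSEH and fix $\delta>0$. Given a bipartite graph with $n$ vertices on each side, it is NP-hard to distinguish two cases:

- (Yes) Some biclique has at least $(1/2-\delta)n$ vertices on each side.
- (No) No biclique has at least $\delta n$ vertices on each side.

For $\psi:\{\pm1\}^n\to\mathbb R_+$, let $\deg_+\psi$ be the least $t$ such that $\psi$ is a sum of nonnegative functions of at most $t$ variables each.

**Fact 2** (Kothari, Meka and Raghavendra [7, Theorem 1.7]). There are constants $c_0,C_0>0$ and surjective functions $\mathrm{ip}:\{0,1\}^\beta\times\{0,1\}^\beta\to\{\pm1\}$ with the following property. If $\psi\ge0$ has mean $1$ and $\beta\ge C_0\log n$, then the matrix

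$$\big[\psi(\mathrm{ip}(\alpha_1,y_1),\dots,\mathrm{ip}(\alpha_n,y_n))\big]_{\alpha,y}$$

has nonnegative rank at least $2^{c_0\beta(\deg_+(\psi+1/n)-8\deg\psi)}$.

**Fact 3** (Lubotzky, Phillips and Sarnak [11]). For arbitrarily large fixed $\Delta$, there are infinitely many $\Delta$-regular graphs with girth $\Omega(\log n)$, where $n$ is the number of vertices, and with all adjacency eigenvalues but one of absolute value at most $2\sqrt\Delta$.

**Fact 4** (Weil's bound for incomplete sums; see [6, Chapters 11–12]). Let $\ell$ be prime and let $\psi\in\mathbb F_\ell[y]$ have degree $e$, with $2\le e<\ell$. For every interval $I\subseteq\{1,\dots,\ell\}$,

$$\Big|\sum_{y\in I}\exp(2\pi\mathrm i\,\psi(y)/\ell)\Big|\le e\sqrt\ell\,(1+\ln\ell).$$

## 3 Coupled path-based relaxation

The *coupled relaxation* replaces (2) by the requirement that each scenario have jointly distributed random sets $X_P\subseteq P$ with

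$$
\Pr[a\in X_P]\le x_a,\qquad \pi_\omega\ge\mathbb E\max_{P\in\mathcal P_\omega}h_P(X_P). \tag{3}
$$

The sets of different paths need not agree on shared sensors. Like the step inequalities of [13, 15], this relaxation links the paths of a scenario through their reliability levels. Its value $\mathrm{CP}(b)$ satisfies

$$\mathrm{PATH}(b)\le\mathrm{CP}(b)\le\mathrm{OPT}(b).$$

To write (3) linearly, let $y$ range over $0$ and the numbers $h_P(X)$ with $P\in\mathcal P_\omega$ and $X\subseteq P$. Introduce variables $\lambda_\omega(y)\ge0$, and variables $\lambda_P(X,y)\ge0$ for the pairs with $h_P(X)\le y$. Impose

$$
\begin{aligned}
\sum_y\lambda_\omega(y)&=1, & \sum_y y\,\lambda_\omega(y)&\le\pi_\omega,\\
\sum_X\lambda_P(X,y)&=\lambda_\omega(y), & \sum_{y}\sum_{X\ni a}\lambda_P(X,y)&\le x_a.
\end{aligned}\tag{4}
$$

Given (3), let $\lambda_\omega$ be the law of the maximum, and let $\lambda_P$ be the joint law of $X_P$ and the maximum. Given (4), draw $y$ first and then draw each $X_P$ conditionally on $y$. Thus the two descriptions are equivalent. For a fixed pattern, (4) has polynomial size.

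Define $\sigma_{\mathcal M}(\rho)$ to be the least $\sigma\ge1$ such that $\mathrm{OPT}(\rho b)\le\sigma\,\mathrm{CP}(b)$ for all path systems with pattern $\mathcal M$ and all $b>0$. Set it to $\infty$ if there is no such $\sigma$.

**Algorithm 1.**

1. Solve the coupled relaxation to obtain $x$.
2. For every choice of one threshold $\theta_i\in\{-1\}\cup\{x_a:a\in D\}$ per type, form $S_\theta=\{a:x_a>\theta_{i(a)}\}$.
3. Among these sets of cost at most $\rho b$, return one minimizing $f$.

**Theorem 1.** *Fix a pattern $\mathcal M$ and $\rho\ge1$, and let $\sigma^*=\sigma_{\mathcal M}(\rho)$.*

*(a) If $\sigma^*<\infty$, Algorithm 1 finds a $(\rho,\sigma^*)$-approximation in polynomial time on instances with pattern $\mathcal M$.*

*(b) If $1\le\sigma<\sigma^*$, there are $\eta>0$ and arbitrarily large acyclic networks with pattern $\mathcal M$ for which every formulation with gap at most $(\rho,\sigma)$ has at least $2^{|A|^\eta}$ inequalities.*

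*(c) Assume SSEH. If $1\le\sigma<\sigma^*$, finding a $(\rho,\sigma)$-approximation is NP-hard on instances with pattern $\mathcal M$, even for acyclic networks with equal sensor costs.*

Because (4) has polynomial size, part (b) shows that $\sigma^*$ is also its worst-case gap on actual networks.

For $\rho>1$, Markov's inequality shows that the exact convex hull has gap at most $(\rho,\rho/(\rho-1))$. Any larger gap in (b) is therefore caused by the limit on size. For $\rho=1$, appending the budget row can itself cause a large gap, and (c) is the more informative statement.

We prove (a) now, and (b) and (c) in Section 5. The idea of applying the gap bound to an auxiliary instance appears in [8].

*Proof of Theorem 1(a).* The algorithm examines polynomially many threshold vectors, so only the guarantee needs proof. Choose $n>k$ so large that no subset of $D$ has cost in the interval $(\rho b,\ \rho b/(1-k/n)]$.

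Build a path system with $n$ clones of each sensor $a$, each of cost $c_a/n$. Replace each path $P$ by all paths $\psi(P)$, of weight $r_P$, where $\psi$ is injective and sends each $a\in P$ to a clone of a sensor $a'$ with $i(a')=i(a)$ and $x_{a'}\ge x_a$.

Give each clone the $x$-value of its original, and use the random sets $\psi(X_P)$. This satisfies (3) with the same cost and objective value. The new system has pattern $\mathcal M$, so it has a solution $S'$ of cost at most $\rho b$ and value at most $\sigma^*\mathrm{CP}(b)$.

Call a sensor *open* if at least $k$ of its clones lie outside $S'$. Let $\theta_i$ be the largest $x$-value of an open sensor of type $i$, or $-1$ if there is none. No member of $S_\theta$ is open, so $(1-k/n)\,c(S_\theta)\le\rho b$. By the choice of $n$, we have $c(S_\theta)\le\rho b$.

Given a path $P$, send each $a\in P\cap S_\theta$ to one of its own clones. Send each $a\in P\setminus S_\theta$ to an uninterdicted clone of an open sensor of type $i(a)$ attaining $\theta_{i(a)}$. Since $|P|\le k$, these clones can be chosen distinct. The resulting path satisfies $h_{\psi(P)}(S')\ge h_P(S_\theta)$. Hence

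$$f(S_\theta)\le\sigma^*\mathrm{CP}(b)\le\sigma^*\mathrm{OPT}(b).\qquad\blacksquare$$

## 4 Exact thresholds

**Theorem 2.** *Let $\gamma\in[0,1)$ and $\rho\ge1$. With $1/0=\infty$,*

$$
\sigma_{\mathcal A_{k,\gamma}}(\rho)=\frac1{\phi(k/\rho)}\quad(k\ge1),\qquad
\sigma_{\mathcal L_{k,\gamma}}(\rho)=\frac1{\phi(k/(2\rho))}\quad(k\ge2).
$$

*The path-based relaxation has the same worst-case gaps. The upper bounds remain valid for arbitrary ratios $\gamma_a\ge\gamma$.*

The upper bounds rest on the following lemma.

**Lemma 1.** *Suppose $\gamma_a\ge\gamma$ for all $a$, and $(x,\pi)\in\operatorname{conv}(H_P)$. Then $h_P(S)\,\phi(x(P\setminus S))\le\pi$ for every $S\subseteq D$.*

*Proof.* Take $X_P$ as in (2). Then

$$h_P(X_P)\ge h_P(X_P\cup S)\ge h_P(S)\,\phi(|X_P\setminus S|).$$

The function $\phi$ is convex and nonincreasing, and $\mathbb E|X_P\setminus S|\le x(P\setminus S)$. Apply Jensen's inequality. $\blacksquare$

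*Proof of Theorem 2.* Since $\mathrm{PATH}\le\mathrm{CP}$, it suffices to prove the upper bounds for $\mathrm{PATH}$ and the lower bounds for $\mathrm{CP}$.

*Upper bounds.* Let $x$ be optimal for the path-based relaxation. For $\mathcal A_{k,\gamma}$, take $S=\{a:x_a>1/\rho\}$. Then $c(S)\le\rho b$, and $x(P\setminus S)\le k/\rho$ for every path. Lemma 1 gives the bound.

For $\mathcal L_{k,\gamma}$, we use random thresholds as in [10]. There are variables $U_1,\dots,U_k$, each uniform on $[0,1]$, whose sum is always $k/2$. To construct them from a uniform $U$, use pairs $(U,1-U)$. If $k$ is odd, also use one triple $(U,\ U',\ 3/2-U-U')$, where $U'=(U+1/2)\bmod 1$.

Let $S=\{a:x_a>U_{i(a)}/\rho\}$. Its expected cost is at most $\rho b$, so some outcome has cost at most $\rho b$. Every outcome has $x(P\setminus S)\le k/(2\rho)$ on every path. Lemma 1 again gives the bound.

*Lower bounds.* Consider one scenario in which all paths have weight $1$ and satisfy $x(P)\ge\bar x$. Draw a single $U$ uniformly from $[0,1)$. For each path, lay left-open, right-closed intervals of lengths $x_a$, $a\in P$, end to end starting at $U$. Put $a$ in $X_P$ if its interval contains an integer. This is systematic sampling. It gives $\Pr[a\in X_P]=x_a$ and $|X_P|\ge\lfloor\bar x+U\rfloor$, so

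$$
\mathrm{CP}(c\cdot x)\le\mathbb E\,\gamma^{\lfloor\bar x+U\rfloor}=\phi(\bar x). \tag{5}
$$

Fix a rational $\theta\in(0,1/\rho)$. We use unit costs and a large integer $n$.

For $\mathcal A_{k,\gamma}$, take $n$ sensors, all $k$-subsets as paths, $x_a=\theta$ and $b=\theta n$. Then $\rho b\le n-k$, so $\mathrm{OPT}(\rho b)=1$. By (5), $\mathrm{CP}(b)\le\phi(k\theta)$.

For $\mathcal L_{k,\gamma}$, we adapt the hypergraph of [1]. Layer $i$ has sensors $(i,j)$ for $1\le j\le n$, with $x_{ij}=\theta j/n$. Each vector $(j_1,\dots,j_k)\in\{0,\dots,n\}^k$ with $\sum_i j_i\ge kn/2$ gives the path $\{(i,j_i):j_i>0\}$. With $b=k\theta(n+1)/2$, inequality (5) yields $\mathrm{CP}(b)\le\phi(k\theta/2)$.

For large $n$ we have $\rho b\le kn/2$. Given $S$ with $|S|\le\rho b$, let $j_i$ be the largest uninterdicted index in layer $i$, or $0$ if there is none. Then $\sum_i(n-j_i)\le|S|\le kn/2$. These indices therefore give an uninterdicted path, and $\mathrm{OPT}(\rho b)=1$.

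Letting $\theta$ increase to $1/\rho$ proves both lower bounds. $\blacksquare$

For $\gamma>0$, installing no sensors at all has ratio $\gamma^{-k}$. For fixed $\rho$ and $\gamma$, the worst-case gap of the DEF is within a constant factor of this trivial ratio.

**Proposition 1.** *Let $0<\gamma<1$. On a single path with $k$ sensors, $\mathrm{OPT}(\rho b)$ can exceed the LP value of the DEF with budget $b$ by a factor of at least $\gamma^{-k+\rho/(1-\gamma)}$.*

*Proof.* Take $r_a=1$, $q_a=\gamma$, unit costs and $b=1/(1-\gamma)$. Number the nodes $0,\dots,k$ from the destination, and let arc $j$ be $(j,j-1)$. The point $x_j=\gamma^{j-1}$, $\pi_j=\gamma^j$ satisfies (1) and the budget, and has value $\gamma^k$. On the other hand, $\mathrm{OPT}(\rho b)\ge\gamma^{\rho b}$. $\blacksquare$

## 5 Lower bounds

We start from one path system with a large gap and enlarge it twice. The first enlargement uses a digraph, and turns the fractional solution into an integer one whenever the digraph has a suitable cut. The second turns a path system into a network. Both are special cases of one operation.

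### 5.1 Blow-ups and networks

Let $J$ be a path system. An *incidence* is a pair $(P,a)$ with $a\in P$. Choose a finite set $Y$, and a set $\Gamma_{P,a}(u)\subseteq Y$ for each incidence and each $u\in Y$. The resulting *blow-up* of $J$ is defined as follows.

- Its sensors are the pairs $(a,v)\in D\times Y$, with type $i(a)$ and cost $c_a/|Y|$.
- Its scenarios are the pairs $(\omega,u)\in\Omega\times Y$, with probability $p_\omega/|Y|$.
- For each $P\in\mathcal P_\omega$, scenario $(\omega,u)$ contains all *copies* $\{(a,v_a):a\in P\}$ with $v_a\in\Gamma_{P,a}(u)$. Each copy has weight $r_P$.

A blow-up has the same pattern as $J$. For $0<\varepsilon<1/k$, call it *$\varepsilon$-dispersing* if the following holds for every incidence and every $U\subseteq Y$ of density greater than $\varepsilon$: the set $\Gamma_{P,a}(u)$ meets $U$ for all but at most an $\varepsilon$ fraction of $u\in Y$.

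**Lemma 2.** *For every sensor set $S'$ of an $\varepsilon$-dispersing blow-up of $J$, there is $S\subseteq D$ with*

$$(1-k\varepsilon)\,c(S)\le c(S'),\qquad(1-k\varepsilon)f(S)\le f(S').$$

*Proof.* Let $U_a=\{v:(a,v)\notin S'\}$. Let $S$ consist of the sensors $a$ for which $U_a$ has density at most $\varepsilon$. The cost inequality follows at once.

For a scenario $\omega$, choose $P$ maximizing $h_P(S)$. Apply the dispersing property to $U_a$ for $a\in P\setminus S$, and to $Y$ for $a\in P\cap S$. For all but a $k\varepsilon$ fraction of $u$, scenario $(\omega,u)$ then contains a copy of $P$ in which the copies of all $a\in P\setminus S$ are uninterdicted. That copy has reliability at least $h_P(S)$. Sum over the scenarios. $\blacksquare$

In a network, an attacker can switch between two intended paths at a shared sensor. The next lemma ensures that an attacker who switches cannot reach the right destination. It uses the classical power-sum construction of Sidon-type sets.

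**Lemma 3.** *Fix $d$ and $\varepsilon$. Suppose the sensors of $J$ are divided into $d$ groups, and no path has two sensors in one group. In polynomial time one can construct an acyclic network whose path system is an $\varepsilon$-dispersing blow-up of $J$. The network does not depend on $c$ or $p$.*

*Proof.* Let $B\ge1$ bound the number of incidences. Choose a prime $\ell$, polynomially bounded in $B$, with $8dB(1+\ln\ell)/\sqrt\ell\le\varepsilon$. Assign to the incidences disjoint intervals $I_{P,a}\subseteq\{1,\dots,(\ell-1)/2\}$, each of length at least $\ell/(4B)$. Put

$$
Y=\mathbb F_\ell^d,\qquad g(y)=(y^2,y^4,\dots,y^{2d}),\qquad\Gamma_{P,a}(u)=u+g(I_{P,a}).
$$

*Dispersion.* The operator $T$ that averages a function over $\Gamma_{P,a}(u)$ is diagonalized by the characters of $Y$. By Fact 4, its nontrivial eigenvalues have modulus at most $\varepsilon$. Let $Z$ be the set of $u$ for which $\Gamma_{P,a}(u)$ misses $U$, and let $\tau$ be the product of the densities of $Z$ and $U$. Under the uniform measure,

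$$0=\langle\mathbf 1_Z,T\mathbf 1_U\rangle\ge\tau-\varepsilon\sqrt\tau.$$

Thus $\tau\le\varepsilon^2$, and the blow-up is $\varepsilon$-dispersing.

*The network.* Represent each sensor $(a,v)$ by an arc on two new nodes, with $r=1$ and $q=\gamma_a$. Give each scenario $(\omega,u)$ its own origin and destination.

For each $P\in\mathcal P_\omega$ and $u\in Y$, list the sensors $a$ of $P$ in group order. Each gives a *stage* $\{(a,v):v\in\Gamma_{P,a}(u)\}$. Add non-interdictable *connectors*, labeled $(P,u)$, from the origin to every tail in the first stage, from every head in a stage to every tail in the next, and from every head in the last stage to the destination. If $P$ is empty, add one connector from origin to destination.

Connectors leaving the origin have reliability $r_P$, and the others have reliability $1$. Parallel connectors may be subdivided. The network is acyclic and contains every copy of every path.

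*No other paths occur.* Consider an origin–destination path of scenario $(\omega,u)$. Let its sensors be $(a_1,v_1),\dots,(a_m,v_m)$. The $a_j$ lie in distinct groups, so $m\le d$. Let its connector labels be $(P_0,u_0),\dots,(P_m,u_m)$, where $u_0=u_m=u$. For each $j$ there are $y_j\in I_{P_{j-1},a_j}$ and $y_j'\in I_{P_j,a_j}$ with

$$u_{j-1}+g(y_j)=v_j=u_j+g(y_j').$$

Summing over $j$ gives $\sum_jg(y_j)=\sum_jg(y_j')$. Since $m\le d<\ell$, Newton's identities show that the multisets $\{y_j^2\}$ and $\{y_j'^2\}$ are equal. Squaring is injective on $\{1,\dots,(\ell-1)/2\}$, so the multisets $\{y_j\}$ and $\{y_j'\}$ are equal too.

Each of these numbers determines its incidence, and the $a_j$ are distinct. Hence $y_j=y_j'$, $P_{j-1}=P_j$ and $u_{j-1}=u_j$ for all $j$. The path is therefore a copy of $P_0$ in scenario $(\omega,u)$. $\blacksquare$

In this network, the set $S\times Y$ costs $c(S)$. Under it, scenario $(\omega,u)$ has the value that $\omega$ has under $S$.

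### 5.2 Blow-up along a digraph

For the rest of Section 5, fix $1\le\sigma<\sigma^*$. Choose a path system $J$ with pattern $\mathcal M$ and a budget $b$ such that $\mathrm{OPT}(\rho b)>\sigma\,\mathrm{CP}(b)$.

We may assume that $J$ has positive probabilities and unit costs. First delete the scenarios of probability zero. Next raise any zero costs slightly, and raise $b$ by the same total. Since $D$ has finitely many subsets, a small enough change preserves the strict inequality. Now scale the costs to integers. Replace each sensor $a$ by $c_a$ clones of cost $1$, and each path by all its versions using one clone per sensor. Interdicting only some clones of a sensor is useless, so $\mathrm{OPT}$ is unchanged. Copying a fractional solution shows that $\mathrm{CP}$ does not increase.

Write $w=\mathrm{OPT}(\rho b)$ and $\nu=\mathrm{CP}(b)$. For a rational $\varepsilon\in(0,1/k)$, put $\kappa=(1-k\varepsilon)^2$ and $b'=b+\varepsilon c(D)$. Choose $\varepsilon$ so small that

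$$
\mathrm{OPT}(\rho b'/\kappa)=w,\qquad\kappa w>\sigma(\nu+\varepsilon). \tag{6}
$$

Take a rational optimal solution of the coupled relaxation in the form (4), and let $Q$ be a common denominator. We can realize its distributions on the uniform space $[Q]=\{1,\dots,Q\}$. This gives numbers $\pi_\omega(\xi)\in[0,1]$ and sets $X_P(\xi)\subseteq P$, for $\xi\in[Q]$, such that

$$
h_P(X_P(\xi))\le\pi_\omega(\xi)\quad(P\in\mathcal P_\omega),\qquad
\frac1Q\sum_{\omega,\xi}p_\omega\pi_\omega(\xi)=\nu.
$$

Moreover, $a\in X_P(\xi)$ for at most $Qx_a$ values of $\xi$. For each incidence we can therefore choose a permutation $\tau_{P,a}$ of $[Q]$ with

$$
a\in X_P(\xi)\ \Longrightarrow\ \tau_{P,a}(\xi)\le Qx_a. \tag{7}
$$

Choose $L$ with $Q^22^{-L}\le\varepsilon/2$. Put $M=QL$ and $\delta=\varepsilon/(8M)$. All these quantities are constants.

Given a digraph $F$ on a set $V$, with loops allowed, we define a blow-up $J[F]$. Let $Y$ be the set of $Q\times L$ arrays over $V$, and let $u^\xi$ denote row $\xi$ of $u$. For two rows, write $u^\xi\to v^{\xi'}$ if $F$ has an arc from each entry of the first to the corresponding entry of the second. With $\tau=\tau_{P,a}$, let $\Gamma_{P,a}(u)$ consist of the arrays $v$ such that, for every $\xi$,

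$$
u^\xi\to v^{\tau(\xi)}\ \text{ if }\tau(\xi)\le Qx_a,\qquad
v^{\tau(\xi)}\to u^\xi\ \text{ if }\tau(\xi)>Qx_a. \tag{8}
$$

The size of $J[F]$ is polynomial in $|V|$. Its sensors fall into the $|D|$ groups $\{a\}\times Y$, as Lemma 3 requires.

Call $F$ *mixing* if it has an arc from $U$ to $U'$ whenever $U,U'\subseteq V$ both have density at least $\delta$.

**Lemma 4.** *If $F$ is mixing, then $J[F]$ is $\varepsilon$-dispersing.*

*Proof.* Condition (8) pairs the $M$ entries of $v$ with those of $u$, and asks for an arc in a prescribed direction within each pair. Call two tuples *tied* if they meet these requirements. We prove the following by induction on the number $j$ of pairs: if $U\subseteq V^j$ has density greater than $j\delta$, then all but at most a $j\delta$ fraction of tuples are tied to a member of $U$.

The case $j=0$ is trivial. For $j\ge1$, consider the first entries whose fiber in $U$ has density greater than $(j-1)\delta$. They form a set $U_1$ of density greater than $\delta$. By mixing, all but a $\delta$ fraction of vertices are tied to a member of $U_1$. For each such vertex, choose one such member and apply the induction hypothesis to its fiber. This completes the induction, and the lemma follows because $M\delta\le\varepsilon$. $\blacksquare$

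We next construct cheap solutions of $J[F]$ from cuts of $F$. A labeling $z:V\to\{0,1,*\}$ is *balanced* if the labels $0$ and $1$ are equally frequent and $*$ has density at most $4\delta$. An arc is *descending* if it goes from label $1$ to label $0$.

An array is *clean* if none of its entries has label $*$ and its rows have distinct *scores*. The score of a row is the $L$-bit number spelled by its labels. The *winner* of a clean array is the index of its row of highest score. Define

$$
S(z)=\{(a,v):v\text{ is not clean, or its winner is at most }Qx_a\}.
$$

Put $\bar\pi_{\omega,u}=\pi_\omega(\xi)$ if $u$ is clean with winner $\xi$, and $\bar\pi_{\omega,u}=1$ otherwise.

For a balanced labeling, the fraction $\varepsilon'$ of arrays that are not clean is at most $4\delta M+Q^22^{-L}\le\varepsilon$. By symmetry, the winner of a random clean array is uniform on $[Q]$. Hence

$$
\begin{aligned}
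c(S(z))&=(1-\varepsilon')\,c\cdot x+\varepsilon'c(D)\le b',\\
\sum_{\omega,u}\frac{p_\omega}{|Y|}\,\bar\pi_{\omega,u}&=(1-\varepsilon')\nu+\varepsilon'\le\nu+\varepsilon.
\end{aligned}\tag{9}
$$

**Lemma 5.** *If no descending arc is incident with an entry of $u$, then scenario $(\omega,u)$ has value at most $\bar\pi_{\omega,u}$ under $S(z)$.*

*Proof.* Values never exceed $1$, so assume $u$ is clean with winner $\xi$. Let $P\in\mathcal P_\omega$, $a\in X_P(\xi)$ and $v\in\Gamma_{P,a}(u)$. We claim that $(a,v)\in S(z)$. This is immediate unless $v$ is clean.

Write $\tau=\tau_{P,a}$. By (7), $\tau(\xi)\le Qx_a$. For every $\xi'$ with $\tau(\xi')>Qx_a$, condition (8) and the absence of descending arcs give

$$
\operatorname{score}(v^{\tau(\xi)})\ge\operatorname{score}(u^\xi)>\operatorname{score}(u^{\xi'})\ge\operatorname{score}(v^{\tau(\xi')}).
$$

So the winner of $v$ is at most $Qx_a$, which proves the claim. Every copy of $P$ in the scenario therefore has reliability at most $h_P(X_P(\xi))\le\pi_\omega(\xi)$. $\blacksquare$

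### 5.3 Lower bound for algorithms

*Proof of Theorem 1(c).* Take an instance of Fact 1 with the constant $\delta$ fixed above. Find a maximal matching in its bipartite complement. The unmatched vertices form a biclique. If there are at least $\delta n$ of them on each side, answer Yes.

Otherwise, identify the two sides with one set $V$ by a bijection extending the matching. Let $F$ have an arc from $i$ to $j$ when left vertex $i$ and right vertex $j$ are nonadjacent. Fewer than $\delta n$ vertices of $F$ lack a loop. Apply Lemma 3 to $J[F]$ and use budget $b'$. The result is an acyclic instance with pattern $\mathcal M$ and equal costs.

In the No case, $F$ is mixing. By Lemma 4 and two applications of Lemma 2, any solution $S''$ of cost at most $\rho b'$ yields $S\subseteq D$ with $c(S)\le\rho b'/\kappa$ and $\kappa f(S)\le f(S'')$. By (6),

$$f(S'')\ge\kappa w.\tag{10}$$

In the Yes case, let $V_1$ and $V_0$ be the left and right sides of the large biclique. No arc of $F$ goes from $V_1$ to $V_0$. In particular, vertices of $V_1\cap V_0$ have no loops, so there are fewer than $\delta n$ of them. Remove them from both sets, and trim the sets to a common size of at least $(1/2-2\delta)n$.

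Label these sets $1$ and $0$, and label the remaining vertices $*$. This labeling is balanced and has no descending arc. By (9) and Lemma 5, the network has a solution of cost at most $b'$ and value at most $\nu+\varepsilon$.

A $(\rho,\sigma)$-approximation thus has value at most $\sigma(\nu+\varepsilon)<\kappa w$ in the Yes case, and at least $\kappa w$ in the No case. It distinguishes the two. $\blacksquare$

### 5.4 Lower bound for formulations

We now use an expander that looks bipartite on every small vertex set. Charikar, Makarychev and Makarychev [3] proved a statement like the next lemma for graphs obtained from random graphs, and the use of Gaussian signs is theirs. We give a proof that needs only large girth, using the Ihara–Bass identity for non-backtracking walks.

**Lemma 6.** *For every $\varepsilon_1>0$ there is $\mu>0$ such that the following holds for all large integers $R$. Let $G$ have girth greater than $2R$, and let $t=\lfloor e^{\mu R/5}\rfloor$. Then there are distributions on $\{\pm1\}^T$, one for each set $T$ of at most $t$ vertices, that agree on intersections. Under them, adjacent vertices receive the same sign with probability at most $\varepsilon_1$.*

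*Proof.* Let $K_{ij}=(-e^{-\mu})^{\operatorname{dist}(i,j)}$ if $\operatorname{dist}(i,j)\le R$, and $K_{ij}=0$ otherwise. We claim that $K+\mu I$ is positive semidefinite on every $T$ with $|T|\le t$.

Given the claim, take the signs of a centered Gaussian vector with this covariance on $T$. These distributions agree on intersections. Adjacent coordinates have correlation $-e^{-\mu}/(1+\mu)$, which tends to $-1$ as $\mu\to0$. So a small $\mu$ proves the lemma.

To prove the claim, note that any two vertices are joined by at most one non-backtracking walk of length at most $R$. Let $H$ consist of $T$ and all paths of length at most $R$ between its members. For large $R$, it has at most $t^2R\le e^{\mu R/2}$ vertices.

Let the matrix $W_j$ count the non-backtracking walks of length $j$ in $H$. Such a walk is determined by its ends and its vertices at positions $R,2R,\dots$. The entries of $W_j$ are therefore at most $e^{\mu j/2}$. It follows that $W(s)=\sum_{j\ge0}s^jW_j$ converges uniformly for real $s$ with $|s|\le e^{-\mu}$.

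Let $\Lambda$ be the degree matrix of $H$. Appending one step to a walk gives

$$W_1^2=W_2+\Lambda,\qquad W_jW_1=W_{j+1}+W_{j-1}(\Lambda-I)\quad(j\ge2).$$

Consequently,

$$W(s)\,\big(I-sW_1+s^2(\Lambda-I)\big)=(1-s^2)I.$$

Thus $W(s)$ is symmetric, continuous and nonsingular on the whole interval. Since $W(0)=I$, it is positive definite there.

On $T\times T$, the terms of $W(-e^{-\mu})$ with $j\le R$ sum to $K$. The sum of the other terms has entries of absolute value at most $(2/\mu)e^{-\mu R/2}$. Its operator norm is at most $t$ times this bound, which is below $\mu$ for large $R$. The claim follows. $\blacksquare$

*Proof of Theorem 1(b).* We build one network that contains many copies of a single gap instance, and then apply Fact 2.

*Step 1: one instance.* Take $G$ on $[n]$ from Fact 3, with $2/\sqrt\Delta<\delta$. Define $F$ on $[n]\times\{\pm1\}$ as follows. It has an arc from $(i,e)$ to $(j,(-1)^se)$ whenever $G$ has a walk of length $s\in\{1,2\}$ from $i$ to $j$.

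A set of density at least $\delta$ in $F$ contains at least $\delta n$ vertices with the same second coordinate. By the expander mixing lemma, any two sets of at least $\delta n$ vertices of $G$ are joined by a walk of length one and by a walk of length two. Hence $F$ is mixing.

For $\zeta\in\{\pm1\}^n$, let $z_\zeta$ give $(i,e)$ the label $(1+e\zeta_i)/2$. Exactly half the vertices receive each label. The two quantities in (9) are therefore constants $b_0\le b'$ and $\nu_0\le\nu+\varepsilon$, independent of $\zeta$.

Let $\mathrm{un}(\zeta)$ be the fraction of edges of $G$ whose ends have equal signs. Let $\mathrm{un}_i(\zeta)$ count the walks $i,j,l$ with $\zeta_j=\zeta_l$, where $l=i$ is allowed. If $\mathrm{un}_i(\zeta)=0$, every arc incident with $(i,e)$ joins equal labels. Since scenario values never exceed $1$, Lemma 5 shows that

$$
\hat\pi_{\omega,u}(\zeta)=\bar\pi_{\omega,u}+\sum_{\text{entries }(i,e)\text{ of }u}\mathrm{un}_i(\zeta)
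$$

is always at least the value of $(\omega,u)$ under $S(z_\zeta)$. The average of $\mathrm{un}_i$ over $i$ is $\Delta^2\mathrm{un}$, so

$$
\sum_{\omega,u}\frac{p_\omega}{|Y|}\,\hat\pi_{\omega,u}(\zeta)=\nu_0+M\Delta^2\,\mathrm{un}(\zeta). \tag{11}
$$

*Step 2: one network.* Let $\Sigma=\{0,1\}^\beta$, where $\beta=\lceil C_0\log n\rceil$. For $\alpha\in\Sigma^n$, let $J_\alpha$ be the copy of $J[F]$ in which each vertex $(i,e)$ is renamed $(i,e,\alpha_i)$. Add to the name of each scenario $(\omega,u)$ the values $\alpha_j$ for all $j$ within distance two in $G$ of an entry of $u$. This name determines the paths of the scenario.

Merge all the $J_\alpha$ by identifying sensors with equal names and scenarios with equal names. Each name involves only constantly many coordinates of $\alpha$, so the merged system has size $n^{O(1)}$. Its sensors still fall into $|D|$ groups. Lemma 3 turns it into an acyclic network with pattern $\mathcal M$ and $n^{O(1)}$ arcs.

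Each $\alpha$ defines costs $c^\alpha$ and probabilities $p^\alpha$ for this network. They are induced by using those of $J_\alpha$ on $J_\alpha$, and zero on the rest of the merged system. Since $F$ is mixing, the argument for (10) shows that every solution of cost at most $\rho b'$ has value at least $\kappa w$.

Each $y\in\Sigma^n$ labels every vertex name $(i,e,\alpha_i)$ by $(1+e\cdot\mathrm{ip}(\alpha_i,y_i))/2$. This defines one sensor set and one vector $\hat\pi$ on the merged system, because each coordinate depends only on $y$ and on its own name. On $J_\alpha$, they restrict to the set and vector of Step 1 for

$$\zeta(\alpha,y)=(\mathrm{ip}(\alpha_i,y_i))_{i\in[n]}.$$

Copy them to the network as described after Lemma 3. We obtain a point $(x^y,\pi^y)$, independent of $\alpha$, that lies in the projection of every formulation. By (11),

$$
c^\alpha\cdot x^y=b_0,\qquad p^\alpha\cdot\pi^y=\nu_0+M\Delta^2\,\mathrm{un}(\zeta(\alpha,y)). \tag{12}
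$$

*Step 3: nonnegative rank.* By (6), there is a constant $\varepsilon_0\in(0,1/4]$ with $\nu+\varepsilon+M\Delta^2\varepsilon_0\le\kappa w/\sigma$. Suppose a formulation with $m$ inequalities has gap at most $(\rho,\sigma)$. For each $\alpha$, its constraints together with $c^\alpha\cdot x\le b'$ are feasible and imply

$$p^\alpha\cdot\pi-\nu_0-M\Delta^2\varepsilon_0\ge0.$$

By Farkas' lemma, on the formulation the left side equals a nonnegative constant plus a nonnegative combination of the $m$ slacks and the budget slack. The coefficients depend only on $\alpha$.

For each $y$, fix auxiliary variables for $(x^y,\pi^y)$ and evaluate this identity there. The $m$ slacks depend only on $y$, and the budget slack is the constant $b'-b_0\ge0$. By (12), the matrix $[\mathrm{un}(\zeta(\alpha,y))-\varepsilon_0]_{\alpha,y}$ is therefore nonnegative and has nonnegative rank at most $m+1$.

It follows that $\psi=(\mathrm{un}-\varepsilon_0)/(1/2-\varepsilon_0)$ is nonnegative. It has mean $1$ and degree $2$. Apply Lemma 6 to $G$ with $\varepsilon_1=\varepsilon_0/2$. Since the girth is $\Omega(\log n)$, we obtain $t=n^{\Omega(1)}$.

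The distributions of Lemma 6 define a linear functional on multilinear polynomials of degree at most $t$. It is nonnegative on every nonnegative function of at most $t$ variables. On $\psi+1/n$, its value is at most $-\varepsilon_0+1/n$, which is negative for large $n$. Hence $\deg_+(\psi+1/n)>t$.

Fact 2 now gives $m\ge2^{n^{\Omega(1)}}$. The network has $n^{O(1)}$ arcs, so (b) follows. $\blacksquare$

## 6 Conclusion

For every fixed sensor pattern, threshold rounding attains the worst-case gap of the coupled path-based relaxation. No polynomial-size formulation in the sense of Definition 1 has a smaller worst-case gap, and under SSEH any smaller ratio is NP-hard to attain. For $k$ identical sensors per path, and for $k$ layers of identical sensors, the original path-based relaxation already attains the threshold. SSEH enters only through Fact 1, so an unconditional proof of that biclique gap would make Theorem 1(c) unconditional.

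These are worst-case results, and the hard networks have many origins and destinations. It would be interesting to find the thresholds for a single destination. Another direction is to extend Theorem 1(b) to formulations that may depend on the costs and the budget.

## References

1. R. Aharoni, R. Holzman, M. Krivelevich. On a theorem of Lovász on covers in $r$-partite hypergraphs. *Combinatorica* 16, 1996.
2. A. Bazzi, S. Fiorini, S. Pokutta, O. Svensson. No small linear program approximates vertex cover within a factor $2-\varepsilon$. arXiv:1503.00753.
3. M. Charikar, K. Makarychev, Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. *STOC*, 2009.
4. S. Ghoshal, E. Lee. On lifting integrality gaps to SSEH hardness for globally constrained CSPs. arXiv:2308.09667.
5. V. Guruswami, S. Sachdeva, R. Saket. Inapproximability of minimum vertex cover on $k$-uniform $k$-partite hypergraphs. *SIAM J. Discrete Math.* 29, 2015.
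6. H. Iwaniec, E. Kowalski. *Analytic Number Theory*. AMS, 2004.
7. P. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. arXiv:1610.02704.
8. A. Kumar, R. Manokaran, M. Tulsiani, N. Vishnoi. On the optimality of a class of LP-based algorithms. arXiv:0912.1776.
9. E. Lee. Improved hardness for cut, interdiction, and firefighter problems. *ICALP*, 2017.
10. L. Lovász. On minimax theorems of combinatorics (in Hungarian). *Matematikai Lapok* 26, 1975.
11. A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. *Combinatorica* 8, 1988.
12. P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.
13. D. Morton, F. Pan, K. Saeger. Models for nuclear smuggling interdiction. *IIE Transactions* 39, 2007.
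14. F. Pan, W. Charlton, D. Morton. A stochastic program for interdicting smuggled nuclear material. In *Network Interdiction and Stochastic Integer Programming*, Kluwer, 2003.
15. F. Pan, D. Morton. Minimizing a stochastic maximum-reliability path. *Networks* 52, 2008.
16. P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
17. P. Raghavendra, D. Steurer. Graph expansion and the Unique Games Conjecture. *STOC*, 2010.
18. E. Towle, J. Luedtke. New solution approaches for the maximum-reliability stochastic network interdiction problem. arXiv:1708.04261.
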